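# A Zador Theorem for Contextual Bandits with Unbounded Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of Lipschitz contextual bandits with unbounded contexts has been described through a tail exponent $\beta$, up to logarithmic factors and for the worst distribution in a class. We ask how the regret depends on the context distribution itself, and answer up to a factor $1+o(1)$. Let $q=\frac{d+1}{d+2}$. For $L$-Lipschitz rewards, Gaussian noise of variance $\sigma^2$, and any context distribution with a moment of order greater than $\frac d{d+1}$, the minimax regret is
$$\Big(\kappa\,(L^d\sigma^2)^{\frac1{d+2}}\int f^{q}+o(1)\Big)T^{q}.$$
Here $f$ is the density of the absolutely continuous part, and $\kappa$ depends only on the dimension and the number of actions. A policy that does not know the distribution attains this value. For slowly changing tails of any heaviness, the regret is asymptotic to $\int\varphi(Tf)$ for a single function $\varphi$. This gives exact asymptotics for all power law tails, including a logarithmic factor at $\beta=\frac1{d+2}$. Below that threshold, a margin condition with $\alpha\le1$ does not even change the leading constant.

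## 1. Introduction

In a contextual bandit problem, a learner repeatedly observes a context, selects an action, and sees the reward of that action only. When the mean rewards are Lipschitz and the context density is bounded above and below on a cube, the minimax regret is known up to constants (Rigollet & Zeevi, 2010; Perchet & Rigollet, 2013). Zhao et al. (2024) extended the theory to unbounded contexts. Under a margin condition with parameter $\alpha$ and the tail condition $\mathrm P(f(X)\le u)\lesssim u^\beta$, they obtained the rate in Table 1.

That rate leaves open which feature of a given distribution makes it hard. Without a margin condition, uniform, Gaussian and Cauchy contexts on the line all give the exponent $2/3$. To compare them we need the leading constant, and to our knowledge it was not known to exist even for uniform contexts.

| | Contexts | Regret |
|---|---|---|
| Perchet & Rigollet (2013) | bounded | order $T^{1-\frac{\alpha+1}{d+2}}$ |
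| Zhao et al. (2024) | tail exponent $\beta$ | $T^{1-\frac{(\alpha+1)\beta}{\alpha+(d+2)\beta}}+T^{1-\beta}$, up to logarithms |
| This work, $\alpha=0$ | any law satisfying Assumption 2 | $(\kappa_*\int f^q+o(1))\,T^q$ |
| This work, $\alpha=0$ | power tail, $\beta=\frac1{d+2}$ | $\sim\kappa_*\,q\,v_d\,(cT)^q\ln T$ |
| This work, $0\le\alpha\le1$ | power tail, $\beta<\frac1{d+2}$ | $\sim(cT)^{1-\beta}\int\varphi(\lVert y\rVert^{-\gamma})dy$ |

*Table 1. A power tail means $f(x)\sim c\|x\|^{-\gamma}$, with $\beta=1-d/\gamma$. We write $\kappa_*=\kappa(L^d\sigma^2)^{1/(d+2)}$, and $v_d$ is the volume of the unit ball.*

In this paper we show that the relevant feature is the Rényi integral $\int f^q$. Each location contributes to the regret as if the contexts around it were uniform with intensity $Tf(x)$. The threshold $\beta=\frac1{d+2}$ is the point where this integral diverges.

The main difficulty is the lower bound. A learner can treat different regions separately, but an adversary cannot simply join hard instances on different regions. The interpolation needed to keep the rewards Lipschitz reveals information about the pieces. We overcome this by proving that fixing the rewards on the boundary of a cube does not change the regret to first order.

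### 1.1 Contribution

- We prove that the leading constant exists, and derive a lower bound valid for every context distribution.
- We construct a policy that attains this bound under a weak tail condition, without knowing the distribution.
- We obtain exact asymptotics for heavier tails, where $\int f^q=\infty$.
- We show that the formula survives without bounded suboptimality gaps under a moment condition, whose threshold $\frac{d+2}{d+1}$ is sharp.

All proofs are given in the appendices.

## 2. Related Work

**Nonparametric contextual bandits.** Besides the works above, Guan & Jiang (2018) and Reeve et al. (2018) studied nearest neighbor policies, and Hu et al. (2020) studied smoother rewards. These results determine rates. Magureanu et al. (2014) studied the instance-dependent coefficient of $\ln T$ for Lipschitz bandits with finitely many contexts.

**Exact constants.** Exact minimax constants in nonparametric estimation go back to Pinsker (1980) and Korostelev (1993). Weak signal limits of finite-armed bandits were developed by Kolnogorov (2019), Kuang & Wager (2021), Fan & Glynn (2021) and Adusumilli (2021). Lemma 3 is a counterpart for Lipschitz classes. Its proof feeds a simulated policy from stored rewards, a device used for delayed feedback by Joulani et al. (2013).

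**Quantization and Euclidean functionals.** Limits proportional to $\int f^q$, with other exponents $q$, are classical for traveling salesman tours (Beardwood et al., 1959) and quantization (Zador, 1982; Graf & Luschgy, 2000). We take from this literature the plan of bracketing a quantity between a subadditive functional and a superadditive boundary functional (Yukich, 1998). The new task is to carry out this plan for the value of a sequential game, in which observations carry information across boundaries.

## 3. Preliminaries

There are $K\ge2$ actions. The contexts $X_1,\dots,X_T$ are i.i.d. with law $P$ on $\mathbb R^d$, and $f$ is the density of the absolutely continuous part of $P$. After seeing $X_t$, a possibly randomized policy $\pi$ selects $A_t$ and receives $Y_t=\eta_{A_t}(X_t)+W_t$. Let $\eta^*=\max_a\eta_a$ and $\Delta_a=\eta^*-\eta_a$.

**Assumption 1.** (a) The noise variables $W_t$ are independent $N(0,\sigma^2)$ with $\sigma>0$. (b) Each $\eta_a$ is $L$-Lipschitz for the Euclidean norm. (c) Each $\eta_a$ takes values in $[0,M]$.

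Let $\mathcal F$ be the class defined by (b) and (c), where $L,M>0$. The regret and the minimax regret are
$$R_T(\pi,P,\eta)=\mathbb E\sum_{t=1}^T\Delta_{A_t}(X_t),\qquad V_T(P)=\inf_\pi\sup_{\eta\in\mathcal F}R_T(\pi,P,\eta).$$
The policies in the infimum may depend on $P$. Condition (c) is relaxed in Section 7.

**Assumption 2.** $\sum_{z\in\mathbb Z^d}P(Q_z)^q<\infty$, where $Q_z=z+[0,1)^d$.

The following examples, verified in Appendix A, relate this to other tail conditions.

**Example 1.** Assumption 2 holds if $\mathbb E\|X\|^p<\infty$ for some $p>\frac d{d+1}$.

**Example 2.** It holds if $P$ has a density with $\mathrm P(f(X)\le u)\lesssim u^\beta$ for some $\beta>\frac1{d+2}$, and $f\lesssim P(Q_z)$ on each $Q_z$.

**Example 3.** There is a density with values in $\{0,1\}$ for which $V_T(P)\gtrsim T/\ln T$. Hence a condition on the law of $f(X)$ alone cannot replace Assumption 2. The example satisfies the margin condition for every $\alpha$, so the upper bounds of Zhao et al. (2024) should also be read with some regularity of $f$.

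We also use a **Poisson version** of the problem. Given a finite measure $\mu$, contexts arrive during the time interval $[0,1]$ as a Poisson process with intensity $dt\,\mu(dx)$. Arrival times are observed and the noise variance is $v$. Write $R(\pi;\mu,v,\eta)$ for the regret. For a set $\mathcal M$ of measures and a class $\mathcal G$ of reward functions, let
$$U(\mathcal M,v,\mathcal G)=\inf_\pi\ \sup_{\mu\in\mathcal M,\ \eta\in\mathcal G}R(\pi;\mu,v,\eta).$$
We write $U(\mu,v,\mathcal G)$ when $\mathcal M=\{\mu\}$. The symbol $\sim$ means that the ratio tends to one.

## 4. Minimax Analysis

We first define the constant. Let $I=[0,1]^d$, with Lebesgue measure $\mathrm{Leb}$. Let $\mathcal G_H$ be the class of maps $I\to[0,H]^K$ with 1-Lipschitz coordinates. Put $H_*=8\sqrt d$, and let $\mathcal G^\circ$ consist of the members of $\mathcal G_{H_*}$ that vanish on $\partial I$.

**Theorem 1.** *For each $s>0$ the limits*
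$$\Phi(s)=\lim_{v\to\infty}\frac{U(sv\,\mathrm{Leb},v,\mathcal G_{H_*})}v,\qquad\Phi^\circ(s)=\lim_{v\to\infty}\frac{U(sv\,\mathrm{Leb},v,\mathcal G^\circ)}v$$
*exist. There is a constant $\kappa=\kappa(d,K)\in(0,\infty)$ such that*
$$\kappa=\lim_{s\to\infty}\frac{\Phi(s)}{s^q}=\lim_{s\to\infty}\frac{\Phi^\circ(s)}{s^q}=\sup_{s>0}\frac{\Phi^\circ(s)}{s^q}.$$

*Proof (outline).* Splitting the cube shows that $\Phi(s)/s^q$ converges. The learner can cheaply locate $\eta$ in a thin tube around a known function, so some tube is almost as hard as the whole class. Within a tube, the boundary values can be fixed at small cost. Reflected independent copies of the resulting problem then fit together without revealing anything about one another. ∎

Recall that $\kappa_*=\kappa(L^d\sigma^2)^{1/(d+2)}$.

**Theorem 2.** *Under Assumption 1, every distribution $P$ satisfies*
$$\liminf_{T\to\infty}T^{-q}V_T(P)\ge\kappa_*\int f^q,$$
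*whether or not the integral is finite.*

## 5. An Optimal Method for Unknown Context Distributions

Rescale contexts and rewards so that $L=\sigma=1$. The *base policy* runs the binned policy of Lemma 2 separately on each cube $Q_z$. It has the right rate, and we use it where the constant does not matter. Let
$$\tau=\frac1{\ln T},\quad w=\frac1{\lceil T^{1/(d+1)}\rceil},\quad\epsilon_T=T^{-\frac1{4d+4}},\quad B_T=[-\lceil\ln T\rceil,\lceil\ln T\rceil)^d,$$
and divide $B_T$ into cells of side $w$.

**Algorithm 1.**

1. Stamp the rounds with the arrival times of an independent Poisson process of rate $T$. Play arbitrarily after time 1.
2. Until time $\tau$, use the base policy. Let $N_c$ be the number of contexts seen in cell $c$.
3. Let $\mathcal C$ be the set of measures $\nu$ on $B_T$ with $|\nu(c)-N_c/(\tau T)|\le\epsilon_T(\nu(c)+w^d)$ for every cell $c$.
4. Outside $B_T$, continue with the base policy. Inside $B_T$, reset the clock and run a policy whose worst case regret is within 1 of $U(T\mathcal C,1,\mathcal F)$.

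Step 4 solves a minimax problem, and we make no claim of computational efficiency.

**Theorem 3.** *Under Assumptions 1 and 2, the policy $\pi_T$ of Algorithm 1 satisfies*
$$\limsup_{T\to\infty}T^{-q}\sup_{\eta\in\mathcal F}R_T(\pi_T,P,\eta)\le\kappa_*\int f^q<\infty.$$
*Consequently,*
$$\lim_{T\to\infty}T^{-q}V_T(P)=\kappa_*\int f^q.\tag{1}$$

Thus knowledge of $P$ is worth only $o(T^q)$. Neither $M$ nor the singular part of $P$ appears in the limit.

**Remark 1.** Ratios of minimax regrets do not involve $\kappa$. The one-dimensional experiments of Zhao et al. (2024) use the uniform law on $[-1,1]$ and the standard Gaussian, $t_4$ and Cauchy laws. Their minimax regrets are asymptotically in the proportions $1.26:1.66:1.89:3.40$, rounded to two decimals.

**Remark 2.** Among centered laws with a given nonsingular covariance, the limit (1) is largest for the Student distribution with $d+4$ degrees of freedom. This follows from the known maximizer of Rényi entropy (Costa et al., 2003); see Appendix A.

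## 6. Heavy-tailed Context Distributions

When $\int f^q=\infty$, regions with a bounded number of contexts per unit volume can dominate. One function describes dense and sparse regions together.

**Assumption 3.** $P$ has a density $f$ that is positive outside a bounded set, and $\sup_{\|y\|\le1}|f(x+y)/f(x)-1|\to0$ as $\|x\|\to\infty$.

**Theorem 4.** *Under Assumption 1, there is a continuous nondecreasing function $\varphi$, depending only on $d,K,L,\sigma,M$, such that every $P$ satisfying Assumption 3 has*
$$V_T(P)\sim\int\varphi(Tf(x))\,dx.$$
*Moreover, $\varphi(\lambda)\sim(1-\frac1K)M\lambda$ as $\lambda\to0$, and $\varphi(\lambda)\sim\kappa_*\lambda^q$ as $\lambda\to\infty$.*

The value $\varphi(\lambda)$ is the minimax regret per unit volume for Poisson contexts of intensity $\lambda$. Unlike Algorithm 1, the policy in this theorem uses $f$.

**Theorem 5.** *Let Assumption 1 hold, and let $P$ have a density with $f(x)\sim c\|x\|^{-\gamma}$ as $\|x\|\to\infty$. With $\beta=1-d/\gamma$,*
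$$V_T(P)\sim\begin{cases}\kappa_*T^q\int f^q&\text{if }\beta>\frac1{d+2},\\[2pt] \kappa_*\,q\,v_d\,(cT)^q\ln T&\text{if }\beta=\frac1{d+2},\\[2pt] (cT)^{1-\beta}\int\varphi(\|y\|^{-\gamma})\,dy&\text{if }\beta<\frac1{d+2}.\end{cases}$$
*In the third case, for any $\alpha\in[0,1]$ and $C_\alpha>0$, the formula is unchanged if $\mathcal F$ is restricted by the margin condition*
$$\mathrm P(0<\Delta_a(X)<u)\le C_\alpha u^\alpha\quad\text{for all }a\text{ and all }u>0.\tag{2}$$

At $\beta=\frac1{d+2}$, the bounds of Zhao et al. (2024) leave a factor $\ln^2T$ undetermined. For $\alpha=0$, Theorem 5 shows that exactly one logarithm occurs.

## 7. Unbounded Suboptimality Gaps

Zhao et al. (2024) assume bounded gaps, which excludes examples such as $\eta_1(x)=x$, $\eta_2(x)=-x$. Let $V_T^\infty(P)$ be the minimax regret when Assumption 1(c) is imposed only at $x=0$.

**Theorem 6.** *If $\mathbb E\|X\|^p<\infty$ for some $p>\frac{d+2}{d+1}$, then $T^{-q}V^\infty_T(P)\to\kappa_*\int f^q$. For every $0<p<\frac{d+2}{d+1}$, there is a law with a finite $p$-th moment that satisfies Assumption 2 and has $T^{-q}V_T^\infty(P)\to\infty$.*

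## 8. Conclusion

We have determined, to first order, how the minimax regret of a Lipschitz contextual bandit depends on the context distribution. The constant $\kappa$ and the function $\varphi$ are characterized as limits, and we have no closed form for them. We also leave open the exact constant under a margin condition when $\beta\ge\frac1{d+2}$ or $\alpha>1$, and the extension to non-Gaussian noise.

## References

- Adusumilli, K. Risk and optimal policies in bandit experiments. arXiv preprint, 2021.
- Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- Beardwood, J., Halton, J. H., and Hammersley, J. M. The shortest path through many points. *Proc. Cambridge Philos. Soc.*, 1959.
- Costa, J., Hero, A., and Vignat, C. On solutions to multivariate maximum α-entropy problems. *EMMCVPR*, 2003.
- Fan, L. and Glynn, P. W. Diffusion approximations for Thompson sampling in the small gap regime. arXiv:2105.09232, 2021.
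- Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
- Guan, M. and Jiang, H. Nonparametric stochastic contextual bandits. *AAAI*, 2018.
- Hu, Y., Kallus, N., and Mao, X. Smooth contextual bandits: Bridging the parametric and non-differentiable regret regimes. *COLT*, 2020.
- Joulani, P., György, A., and Szepesvári, C. Online learning under delayed feedback. *ICML*, 2013.
- Kolnogorov, A. Gaussian one-armed bandit and optimization of batch data processing. arXiv:1901.08845, 2019.
- Korostelev, A. P. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Teor. Veroyatnost. i Primenen.*, 1993.
- Kuang, X. and Wager, S. Weak signal asymptotics for sequentially randomized experiments. arXiv:2101.09855, 2021.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Magureanu, S., Combes, R., and Proutiere, A. Lipschitz bandits: Regret lower bounds and optimal algorithms. arXiv:1405.4758, 2014.
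- Perchet, V. and Rigollet, P. The multi-armed bandit problem with covariates. *Ann. Statist.*, 2013.
- Pinsker, M. S. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
- Reeve, H., Mellor, J., and Brown, G. The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. *ALT*, 2018.
- Rigollet, P. and Zeevi, A. Nonparametric bandits with covariates. *COLT*, 2010.
- Yukich, J. E. *Probability Theory of Classical Euclidean Optimization Problems*. Springer, 1998.
- Zador, P. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory*, 1982.
- Zhao, P., Fan, R., Wang, S., Shen, L., Zhang, Q., Ke, Z., and Zheng, T. Contextual bandits for unbounded context distributions. arXiv:2408.09655, 2024; *ICML*, 2025.

## A. Examples of Context Distributions

For Example 1, Hölder's inequality and $q/(1-q)=d+1$ give
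$$\sum_zP(Q_z)^q\le\Big(\sum_zP(Q_z)(1+\|z\|)^p\Big)^q\Big(\sum_z(1+\|z\|)^{-p(d+1)}\Big)^{1-q}<\infty.$$

For Example 2, let $Q(X)$ be the unit cube containing $X$. The sum equals $\mathbb E[P(Q(X))^{-1/(d+2)}]\lesssim\mathbb E[f(X)^{-1/(d+2)}]<\infty$.

For Example 3, take cubes with volumes $p_j\propto1/(j\ln^2j)$, $j\ge2$, summing to one. Place them at mutual distances at least $M/L$, and let $f=1$ on them. On each cube, give reward $M$ to an independent uniformly chosen action and $0$ to the others. These rewards extend to a member of $\mathcal F$, and all gaps on the support are $0$ or $M$. The first visit to each cube costs $(1-1/K)M$ on average. The expected number of visited cubes is $\gtrsim T\sum_{j\ge T}p_j\gtrsim T/\ln T$.

For Remark 2, the Student density with covariance $\Sigma$ is $g\propto(1+x^\top\Sigma^{-1}x/(d+2))^{-(d+2)}$. The function $g^{q-1}$ is a positive quadratic, so $\int g^{q-1}f\le\int g^{q-1}dP=\int g^q$. Now integrate $f^q\le g^q+qg^{q-1}(f-g)$.

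## B. Properties of the Poisson Problem

From now on $L=\sigma=1$. The general case follows by multiplying contexts by $L/\sigma$ and dividing rewards by $\sigma$. This preserves Assumptions 2 and 3, multiplies $\int f^q$ by $(L/\sigma)^{d/(d+2)}$, and divides the regret by $\sigma$.

We use two observations repeatedly.

- *Scaling.* Map a cube of side $h$ onto $I$ and divide rewards by $h$. The total intensity and the Lipschitz constant are unchanged, the variance becomes $v/h^2$, and the regret is divided by $h$.
- *Restarting.* A policy started at a stopping time, with its clock reset, sees an initial segment of a fresh problem. Since gaps are nonnegative, its regret bound still applies.

The following lemmas are proved in Appendix I.

**Lemma 1.**

(a) *A policy for $T$ rounds can be converted into a Poisson policy for $TP$, and conversely, with additional regret at most $M\sqrt T$. The conversion does not depend on $P$.*

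(b) *For a countable partition $(S_i)$, $U(\mathcal M,v,\mathcal G)\le\sum_iU(\mathcal M|_{S_i},v,\mathcal G)$.*

(c) *$U(t\mu,v,\mathcal G)$ is nondecreasing in $t$. If $\mu\le\mu'\le b\mu$, each of $U(\mu,v,\mathcal G)$ and $U(\mu',v,\mathcal G)$ is at most $b$ times the other.*

(d) *Let $\mu$ have mass $n$. If $\eta,\eta'$ take values in $[0,H]^K$ and $\|\eta-\eta'\|_\infty\le\delta$, the regrets of any policy under them differ by at most $n\delta(2+H\sqrt{n/v})$.*

(e) *Let $S_1,\dots,S_m$ be disjoint and bounded, and let $\mathcal H_i$ be a uniformly bounded 1-Lipschitz class on $S_i$. Suppose that every choice of $\eta^i\in\mathcal H_i$, together with one fixed function outside $\bigcup S_i$, gives a member of $\mathcal G$. Then $U(\mu,v,\mathcal G)\ge\sum_iU(\mu|_{S_i},v,\mathcal H_i)$.*

In (e) it is essential that the function outside $\bigcup S_i$ does not depend on the $\eta^i$.

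**Lemma 2.** *Consider 1-Lipschitz rewards in $[0,H]$ on a cube of side $h\le1$, with $v=1$. There is a policy, using neither $\mu$ nor the arrival times, whose regret under any $\mu$ of mass $n$ is at most $C(\sqrt n+n^qh^{d/(d+2)})$. For $h=1$ it is at most $Cn^q$. Here $C=C(d,K,H)$.*

Let $\mathcal M_k$ be nonempty sets of measures on $I$. Call $(\mathcal M_k,v_k)$ *$s$-regular* if $v_k\to\infty$ and $\mu_k/v_k\to s\,\mathrm{Leb}$ weakly for every choice of $\mu_k\in\mathcal M_k$.

**Lemma 3.** *For every $s,H>0$ and nonempty $\mathcal G\subseteq\mathcal G_H$, there is a number $\Phi(s,\mathcal G)\le Hs$ such that $U(\mathcal M_k,v_k,\mathcal G)/v_k\to\Phi(s,\mathcal G)$ along every $s$-regular sequence.*

**Lemma 4.** *If every measure in $\mathcal M$ has mass at most $2sv$, then for all $H$,*
$$U(\mathcal M,v,\mathcal G_H)\le U(\mathcal M,v,\mathcal G_{H_*})+C(H+vs^{1/4}),\qquad C=C(d,K).$$

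**Lemma 5.** *On a cube $Q$ of side $\ell$, consider 1-Lipschitz rewards with values in $[0,H]$. Fix one such function $g$ and numbers $\delta,\epsilon>0$. Let $\mathcal T$ contain those within uniform distance $\delta$ of $g$, and let $\mathcal P$ contain those equal to $g/(1+\epsilon)$ on $\partial Q$. Then*
$$U(\lambda\,\mathrm{Leb}|_Q,v,\mathcal T)\le(1+\epsilon)\,U(\lambda\,\mathrm{Leb}|_Q,v,\mathcal P)+4d\lambda\ell^{d-1}\delta^2/\epsilon.$$

## C. Proof of Theorem 1

The limits $\Phi$ and $\Phi^\circ$ exist by Lemma 3. They are nondecreasing by Lemma 1(c), and $\Phi^\circ\le\Phi$.

**Convergence of $\Phi(s)/s^q$.** Split $I$ into $m^d$ equal cubes. Lemma 1(b) and scaling give
$$U(sm^{d+2}v\,\mathrm{Leb},v,\mathcal G_{H_*})\le m^{d-1}U(sm^2v\,\mathrm{Leb},m^2v,\mathcal G_{mH_*}).$$
Apply Lemma 4, divide by $v$ and let $v\to\infty$. This yields
$$\Phi(sm^{d+2})\le m^{d+1}\big(\Phi(s)+Cs^{1/4}\big).$$
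Since $(m^{d+2})^q=m^{d+1}$ and $\Phi$ is monotone,
$$\limsup_{t\to\infty}\Phi(t)/t^q\le(\Phi(s)+Cs^{1/4})/s^q$$
for every $s$. Taking the lower limit in $s$ shows that $\Phi(s)/s^q$ has a finite limit $\kappa$.

**Localization to a tube.** Let $s$ be large, and put
$$\delta=s^{-\frac3{5(d+2)}},\qquad J=\lceil6\sqrt d/\delta\rceil,\qquad n_0=\lceil v\delta^{-2}\ln^2s\rceil.$$
Take a finite $\delta/3$-net of $\mathcal G_{H_*}$ in the uniform norm. For $g$ in the net, let $\mathcal T_g=\{\eta\in\mathcal G_{H_*}:\|\eta-g\|_\infty\le\delta\}$.

Divide $I$ into $J^d$ equal cells, each of diameter at most $\delta/6$. Use the first $2J^dKn_0$ arrivals to take every action $n_0$ times in every cell. The probability that some cell gets too few of these arrivals tends to zero as $v\to\infty$. If time runs out during this phase, there is no further regret.

All noise averages are at most $\delta/6$ in absolute value, except with probability $2KJ^de^{-\ln^2s/72}=o(1/s)$. On this event the cell averages form an estimate within $\delta/3$ of $\eta$. The net point $g$ closest to the estimate is within $2\delta/3$ of it, so $\eta\in\mathcal T_g$. Restart with a nearly optimal policy for $\mathcal T_g$.

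Exploration costs at most $2H_*J^dKn_0$, and failure costs at most $H_*sv$ in conditional expectation. Therefore
$$\Phi(s)\le\max_g\Phi(s,\mathcal T_g)+O(s^{3/5}\ln^2s).$$
The error is $o(s^q)$ because $q\ge2/3$.

**Fixing the boundary.** Fix $\epsilon>0$ and apply Lemma 5 to the maximizing tube. After division by $v$, its error term is $4ds\delta^2/\epsilon$. This is $o(s^q)$, since $s\delta^2=s^{1-6/(5(d+2))}$. Hence there are functions $g_s\in\mathcal G_{H_*}$ such that the classes $\mathcal P_s=\{\eta\in\mathcal G_{H_*}:\eta=g_s\text{ on }\partial I\}$ satisfy
$$\liminf_{s\to\infty}\Phi(s,\mathcal P_s)/s^q\ge\kappa/(1+\epsilon).\tag{3}$$

**Reflection.** Define $\Psi(x)=(\operatorname{dist}(x_i,2\mathbb Z))_{i\le d}$. It maps each closed unit lattice cube isometrically onto $I$. For each unit cube $Q\subseteq[0,m]^d$, choose any $\eta^Q\in\mathcal P_s$ and set $\eta=\eta^Q\circ\Psi$ on $Q$. On every face this equals $g_s\circ\Psi$. Outside $[0,m]^d$, set
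$$\eta_a(x)=\Big(\max_{y\in\partial[0,m]^d}\big[g_{s,a}(\Psi(y))-\|x-y\|\big]\Big)_+.$$
This outer part does not depend on the choices $\eta^Q$.

The resulting function is nonnegative, continuous and piecewise 1-Lipschitz, hence 1-Lipschitz. It vanishes on the boundary of $[-H_*,m+H_*]^d$, a cube of side $\ell=m+2H_*$. Scaling this cube to $I$ gives a member of $\mathcal G^\circ$. By Lemma 1(e),
$$U(sv\ell^d\,\mathrm{Leb},\,v/\ell^2,\,\mathcal G^\circ)\ge\ell^{-1}m^d\,U(sv\,\mathrm{Leb},v,\mathcal P_s).$$
Thus $\Phi^\circ(s\ell^{d+2})\ge\ell m^d\,\Phi(s,\mathcal P_s)$. With (3), this gives
$$\liminf_{t\to\infty}\frac{\Phi^\circ(t)}{t^q}\ge\Big(\frac m\ell\Big)^d\frac\kappa{1+\epsilon}.$$
Letting $m\to\infty$ and $\epsilon\to0$ shows that $\Phi^\circ(t)/t^q\to\kappa$.

**Positivity.** Lemma 1(e) and scaling give $\Phi^\circ(sm^{d+2})\ge m^{d+1}\Phi^\circ(s)$. Hence $\kappa=\sup_s\Phi^\circ(s)/s^q$.

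Let $b(x)=\operatorname{dist}(x,\partial I)\le1/2$, and consider the rewards $(b,0,0,\dots)$ and $(0,b,0,\dots)$ with $s=1$. The KL divergence between the two histories is at most $1/8$, so their total variation distance is at most $1/4$. At each time and interior context, the two probabilities of a suboptimal action therefore sum to at least $3/4$. Thus $\kappa\ge\Phi^\circ(1)\ge\frac38\int_Ib>0$. ∎

## D. Proof of Theorem 2

For an open set $O$, let $\mathcal F_O$ contain the members of $\mathcal F$ that vanish outside $O$. We prove
$$\liminf_{T\to\infty}T^{-q}U(TP,1,\mathcal F_O)\ge\kappa\int_Of^q.\tag{4}$$
The theorem follows from $O=\mathbb R^d$ and Lemma 1(a), since $q>1/2$.

Fix $S>0$ and take a grid of side $h=(S/T)^{1/(d+2)}$. Keep the cubes whose closures lie in $O\cap\{\|x\|<1/h\}$. For a kept cube $Q$, let $\mu_Q$ be the image of $TP|_Q$ on $I$, and define
$$Z_T(x)=h^2U(\mu_Q,h^{-2},\mathcal G^\circ)\quad\text{for }x\in Q.$$
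Set $Z_T=0$ elsewhere. Scaled members of $\mathcal G^\circ$ on these cubes, extended by zero, form a member of $\mathcal F_O$ once $h\le2M$. By Lemma 1(e) and scaling,
$$U(TP,1,\mathcal F_O)\ge h^{-(d+1)}\int Z_T=(T/S)^q\int Z_T.$$

For almost every $x\in O$, the Lebesgue differentiation theorem gives $h^2\mu_Q\to Sf(x)\,\mathrm{Leb}$ in total variation, where $Q$ is the cube containing $x$. If $f(x)>0$, Lemma 3 then gives $Z_T(x)\to\Phi^\circ(Sf(x))$. By Fatou's lemma, the left side of (4) is at least
$$\int_{O\cap\{f>0\}}S^{-q}\Phi^\circ(Sf(x))\,dx.$$
Let $S\to\infty$, and apply Theorem 1 and Fatou's lemma again. ∎

## E. Proof of Theorem 3

Jensen's inequality gives $\int f^q\le\sum_zP(Q_z)^q<\infty$. By Lemma 1(a) we may work in the Poisson problem, where $T$ need not be an integer.

**Reduction to a deterministic set.** By Lemma 2, the base policy contributes at most
$$C(\tau T)^q\sum_zP(Q_z)^q+CT^q\sum_{Q_z\not\subseteq B_T}P(Q_z)^q=o(T^q).$$
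A Poisson variable $N$ with mean $n$ satisfies $\mathrm P(|N-n|\ge u)\le2e^{-u^2/(2(n+u))}$. Hence $P|_{B_T}$ violates the constraint of a given cell with probability at most $2\exp(-\epsilon_T^2\tau Tw^d/4)$. The exponent has order $T^{1/(2d+2)}/\ln T$, and there are polynomially many cells. The event $P|_{B_T}\notin\mathcal C$ therefore contributes $o(1)$.

Otherwise, every $\nu\in\mathcal C$ satisfies $|\nu(c)-P(c)|\le\epsilon_T(\nu(c)+P(c)+2w^d)$. For large $T$, this places $\mathcal C$ inside
$$\mathcal N=\{\nu\text{ on }B_T:\ |\nu(c)-P(c)|\le4\epsilon_T(P(c)+w^d)\text{ for all cells }c\}.$$
It remains to bound $U(T\mathcal N,1,\mathcal F)$, and for this we may use policies that depend on $P$. For any union of cells $Q$ and any $\nu\in\mathcal N$,
$$\nu(Q)\le2P(Q)+4\epsilon_T\mathrm{Leb}(Q).\tag{5}$$

Fix an integer $r$ and a number $S>0$. Let $h$ be the smallest multiple of $w$ that is at least $(S/T)^{1/(d+2)}$. Then $w/h\to0$ and $Th^{d+2}\to S$. Let $D_h$ be the union of the grid cubes of side $h$ that meet $D=[-r,r)^d$. For large $T$, $D_h\subseteq D':=[-r-1,r+1]^d\subseteq B_T$.

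**Bound outside $D_h$.** Use the base policy. By (5) and $\epsilon_T^q\mathrm{Leb}(B_T)\to0$, its regret is at most
$$CT^q\Big(\sum_{Q_z\not\subseteq D}P(Q_z)^q+o(1)\Big).\tag{6}$$

**Bound inside $D_h$.** For a grid cube $Q\subseteq D_h$, let $\mathcal M_Q$ be the image of $T\mathcal N|_Q$ on $I$. Define
$$Z_T(x)=h^2U(\mathcal M_Q,h^{-2},\mathcal G_{M/h})\quad\text{for }x\in Q,$$
and set $Z_T=0$ outside $D_h$. By Lemma 1(b) and scaling, $D_h$ contributes at most $h^{-(d+1)}\int Z_T$.

Put $f_h=P(Q)/h^d$ on each $Q$. Lemma 2 and (5) give
$$Z_T\le C(\sqrt{y_T}+y_T^q),\qquad y_T=Th^{d+2}(2f_h+4\epsilon_T).$$
Since $\int f_h\le1$, the functions $Z_T$ are bounded in $L^{1/q}(D')$, and hence uniformly integrable. They tend to zero almost everywhere on $\{f=0\}$.

For almost every $x$ with $f(x)>0$, the sequence $(\mathcal M_Q,h^{-2})$ with $Q\ni x$ is $Sf(x)$-regular. Indeed, Lebesgue differentiation gives the required convergence for $P$. Replacing $P$ by $\nu\in\mathcal N$ moves mass within cells of relative side $w/h\to0$, and changes the cell masses by at most $4\epsilon_T(P(Q)+h^d)=o(h^d)$ in total. Lemmas 3 and 4 now give
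$$\limsup_{T\to\infty} Z_T(x)\le\Phi(Sf(x))+C(Sf(x))^{1/4}.$$

For every $\theta>0$, Theorem 1 gives a constant $C_\theta$ with $\Phi(s)+Cs^{1/4}\le(\kappa+\theta)s^q+C_\theta$ for all $s>0$. By uniform integrability,
$$\limsup_{T\to\infty}T^{-q}h^{-(d+1)}\int Z_T\le(\kappa+\theta)\int f^q+C_\theta S^{-q}\mathrm{Leb}(D').$$
Add (6), and let $S\to\infty$, $\theta\to0$ and $r\to\infty$ in that order. This proves the upper bound. Theorem 2 then gives (1). ∎

## F. Proof of Theorem 4

For an integer $\ell\ge1$ and $O=(0,\ell)^d$, define
$$u_\ell(\lambda)=\ell^{-d}U(\lambda\,\mathrm{Leb}|_O,1,\mathcal F),\qquad u^\circ_\ell(\lambda)=\ell^{-d}U(\lambda\,\mathrm{Leb}|_O,1,\mathcal F_O),$$
and let $\varphi=\inf_\ell u_\ell$. Lemma 1(b) and (e) give $u_\ell^\circ\le u^\circ_{\ell\ell'}\le u_{\ell\ell'}\le u_{\ell'}$. Hence
$$u_1^\circ\le u_\ell^\circ\le\varphi\le u_\ell\le u_1.$$
By (4) and Theorem 3, both $u_1^\circ(\lambda)$ and $u_1(\lambda)$ are asymptotic to $\kappa\lambda^q$ as $\lambda\to\infty$. So is $\varphi(\lambda)$.

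By Lemma 1(c), each of these functions is nondecreasing, and is nonincreasing after division by $\lambda$. In particular they are continuous and positive on $(0,\infty)$. Lemma 2 and the bound $M$ on the gaps give
$$\varphi(\lambda)\le C\min(\lambda,\lambda^q).\tag{7}$$

**Uniformity in $\lambda$.** We claim that for every $\epsilon>0$ there is an $\ell$ such that
$$u_\ell(\lambda)\le(1+\epsilon)u^\circ_\ell(\lambda)\quad\text{for all }\lambda>0.\tag{8}$$
Choose $\lambda_0$ with $u_1\le(1+\epsilon)u_1^\circ$ on $[\lambda_0,\infty)$. Then (8) holds on this range for every $\ell$. For $\lambda\le\lambda_0$, Lemma 5 with $g=0$ and $\delta=M$ gives
$$u_\ell(\lambda)\le(1+\epsilon/2)u_\ell^\circ(\lambda)+\frac{8dM^2\lambda}{\epsilon\ell}.$$
Since $u^\circ_\ell(\lambda)\ge\lambda u_1^\circ(\lambda_0)/\lambda_0$, the claim follows for large $\ell$.

**Small intensities.** Uniformly random play gives $\varphi(\lambda)\le(1-1/K)M\lambda$. Conversely, give constant reward $M$ to a uniformly chosen action and $0$ to the others. The first arrival alone yields
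$$\ell^du_\ell(\lambda)\ge(1-1/K)M(1-e^{-\lambda\ell^d}).$$
By (8), $\varphi\ge u_\ell/(1+\epsilon)$. Letting $\lambda\to0$ and then $\epsilon\to0$ proves the stated behavior at zero.

**Summation over cubes.** Fix $\epsilon$ and $\ell$ as in (8), and take a grid of side $\ell$. Write $f_Q=\inf_Qf$. By Assumption 3, there is a cube $D$ made of grid cubes such that $P(D)>0$ and
$$0<f_Q\le f\le(1+\epsilon)f_Q$$
on every grid cube $Q$ outside $D$. For these cubes, Lemma 1(c) and (8) give
$$(1+\epsilon)^{-3}\int_Q\varphi(Tf)\le U(TP|_Q,1,\mathcal F_{\operatorname{int}Q})\le U(TP|_Q,1,\mathcal F)\le(1+\epsilon)^2\int_Q\varphi(Tf).\tag{9}$$

With $D$ in place of $Q$, the two middle terms are asymptotic to $\kappa T^q\int_Df^q$, by (4) and Theorem 3 applied to $P(\cdot\mid D)$. So is $\int_D\varphi(Tf)$, by (7) and dominated convergence.

Sum the upper bounds using Lemma 1(b). Sum the lower bounds over finite subfamilies using Lemma 1(e). The total is at least of order $T^q$, so the error in Lemma 1(a) is negligible. Letting $\epsilon\to0$ completes the proof. ∎

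## G. Proof of Theorem 5

Assumption 3 holds, so we evaluate $\int\varphi(Tf)$. By (7), any bounded region contributes $O(T^q)$.

(1) If $\beta>\frac1{d+2}$, then $\gamma q>d$ and $\int f^q<\infty$. Dominated convergence gives the result.

(2) If $\beta=\frac1{d+2}$, then $\gamma q=d$. For fixed $\theta>0$, the region $\|x\|>\theta T^{1/\gamma}$ contributes $O(T^{d/\gamma})=O(T^q)$. On $r<\|x\|\le\theta T^{1/\gamma}$, the ratio of $\varphi(Tf(x))$ to $\kappa(cT)^q\|x\|^{-d}$ is uniformly close to one when $r$ is large and $\theta$ is small. The integral of $\|x\|^{-d}$ over this region is $qv_d\ln T+O(1)$.

(3) If $\beta<\frac1{d+2}$, then $\gamma q<d<\gamma$ and bounded regions are negligible. Substitute $x=(cT)^{1/\gamma}y$. Outside a fixed ball in $x$, the integrand is bounded by the integrable function $C\min(\|y\|^{-\gamma},\|y\|^{-\gamma q})$. Dominated convergence gives the result.

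**The margin condition.** Only the lower bound needs proof. Take $\epsilon,\ell,D$ from Appendix F, and let $O=(0,\ell)^d$.

For $\eta\in\mathcal F_O$ and $\theta>0$, put $\eta_a^\theta=\min(\eta^*,\eta_a+\theta)$. This function lies in $\mathcal F_O$, is within $\theta$ of $\eta$, and has gaps $(\Delta_a-\theta)_+$. The monotone functions $t\mapsto\mathrm{Leb}\{x\in O:\Delta_a\le t\}$ have finite derivatives at almost every $\theta$. It follows that the functions satisfying
$$\mathrm{Leb}\{0<\Delta_a<u\}\le A\min(u,1)\quad\text{for all }a,u,\tag{10}$$
for some finite $A$, are dense in $\mathcal F_O$.

Fix $\Lambda>1$. By total boundedness and Lemma 1(d), there is a finite set $\mathcal H$ of such functions with
$$U(\lambda\,\mathrm{Leb}|_O,1,\mathcal H)\ge\ell^du^\circ_\ell(\lambda)/(1+\epsilon)\quad\text{for all }\lambda\in[1/\Lambda,\Lambda].$$
One constant $A$ works in (10) for all of $\mathcal H$.

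Let $E_T$ be the union of the grid cubes outside $D$ with $Tf_Q\in[1/\Lambda,\Lambda]$. These cubes move to infinity, so $P(E_T)\to0$. Put a translated member of $\mathcal H$ on each of them, and zero elsewhere. Every resulting function satisfies
$$\mathrm P(0<\Delta_a(X)<u)\le(1+\epsilon)A\ell^{-d}P(E_T)\min(u,1).$$
For large $T$ this implies (2), because $\min(u,1)\le u^\alpha$.

As in (9), Lemma 1(c) and (e) bound the minimax regret over these functions from below by $(1+\epsilon)^{-4}\int_{E_T}\varphi(Tf)$. The substitution in case (3) gives
$$(cT)^{-(1-\beta)}\int_{E_T}\varphi(Tf)\to\int_{1/\Lambda\le\|y\|^{-\gamma}\le\Lambda}\varphi(\|y\|^{-\gamma})\,dy.$$
Apply Lemma 1(a), and let $\Lambda\to\infty$ and $\epsilon\to0$. ∎

## H. Proof of Theorem 6

Since $V_T^\infty\ge V_T$, Theorem 2 gives the lower bound. The gaps are now at most $M+2\|x\|$, which is integrable under $P$. The proof of Lemma 1(a) therefore still gives an error $O(\sqrt T)$.

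Let $D_j=[-2^j,2^j)^d$ and $p_j=P(D_{j+1}\setminus D_j)\le C2^{-jp}$. On $D_r$ the rewards lie in a known bounded interval. The limit in Theorem 3 does not depend on its length, so $D_r$ contributes at most $(\kappa\int f^q+o(1))T^q$.

For $j\ge r$, scale $D_{j+1}$ to $I$. The rewards then lie in a known interval whose length is bounded independently of $j$. The variance is at most 1, and we add noise to make it 1. By Lemma 2, the shell $D_{j+1}\setminus D_j$ contributes at most $C2^j(Tp_j)^q$. Since $pq>1$, the series $\sum_j2^jp_j^q$ converges. Apply Lemma 1(b) and let $r\to\infty$.

For the second statement, choose $p'$ with $\max(p,1)<p'<1/q$. Let $P$ be spherically symmetric with $\mathrm P(\|X\|>t)=t^{-p'}$ for $t\ge1$. It has a finite $p$-th moment, and satisfies Assumption 2 by Example 1.

Put $r=T^{1/p'}$ and $b(x)=(\|x\|-r)_+$. The rewards $(b,0,0,\dots)$ and $(0,b,0,\dots)$ produce the same history until the first context with norm greater than $r$. Such a context occurs with probability at least $1-e^{-1}$, and it then has norm greater than $2r$ with probability $2^{-p'}$. Hence
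$$V_T^\infty(P)\ge\tfrac12(1-e^{-1})2^{-p'}T^{1/p'}.$$
Since $1/p'>q$, the result follows. ∎

## I. Proof of Lemmas

### I.1 Proof of Lemma 1

Let $r_t(x)$ be the expected gap of the action that a policy would take if $x$ arrived at time $t$. The compensation formula for Poisson processes gives
$$R=\int_0^1\!\!\int r_t(x)\,\mu(dx)\,dt.\tag{11}$$

(a) Let $N$ be the number of Poisson arrivals, generating the arrival times independently when needed. Follow the given policy for $\min(N,T)$ rounds and play arbitrarily afterwards. The extra regret is at most $M\,\mathbb E|N-T|\le M\sqrt T$.

(b) Run a separate nearly optimal policy on each $S_i$.

(c) After a change of time, a smaller multiple of $\mu$ gives an initial segment of the problem for a larger multiple. This proves monotonicity.

Now suppose $\mu\le\mu'\le b\mu$. Under $\mu'$, retain each arrival with probability $d\mu/d\mu'$, and run a policy for $\mu$ on the retained arrivals. At the other arrivals, play what that policy would play, without updating it. The function $r_t$ is unchanged, so (11) gives $U(\mu')\le bU(\mu)$. Applying this to $\mu'\le b\mu\le b\mu'$ gives $U(\mu)\le U(b\mu)\le bU(\mu')$.

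(d) The KL divergence between the histories is at most $n\delta^2/(2v)$, and the gaps differ by at most $2\delta$. By Pinsker's inequality, $r_t(x)$ changes by at most $2\delta+H\delta\sqrt{n/v}$. Now use (11).

(e) Each $\mathcal H_i$ has finite nets of arbitrarily small radius, by the Arzelà–Ascoli theorem. The regret vectors of randomized policies on a finite net form a bounded convex set. The finite-dimensional minimax theorem and (d) therefore give a prior on $\mathcal H_i$ whose Bayes regret is arbitrarily close to $U(\mu|_{S_i},v,\mathcal H_i)$.

Take the product of these priors. The reward functions, arrivals and noise outside $S_i$ are independent of those in $S_i$. A learner on $S_i$ can simulate all of them as internal randomness. Hence any global policy incurs on $S_i$ at least the corresponding Bayes regret. Sum over $i$. ∎

### I.2 Proof of Lemma 2

For a $K$-armed 1-subgaussian bandit with horizon $n$, the MOSS policy of Audibert & Bubeck (2009) has regret at most $39\sqrt{Kn}$ plus the sum of the gaps (Lattimore & Szepesvári, 2020, Theorem 9.1). With bounded gaps and a bounded subgaussian parameter, restarting at doubling horizons gives regret at most $C\sqrt n$ for all $n$ simultaneously.

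Group the arrivals into epochs of lengths $n_i=2^i$. In epoch $i$, divide the cube into $m_i^d$ equal bins, where $m_i=\lceil(n_ih^2)^{1/(d+2)}\rceil$. In each bin run a fresh copy of the restarted MOSS policy, ignoring positions within the bin.

The rewards of an action in a bin are then i.i.d. and subgaussian with variance parameter $1+H^2/4$. Their mean is the $\mu$-average of $\eta_a$ over the bin. The best such mean is within $h\sqrt d/m_i$ of $\eta^*$ throughout the bin. By Cauchy–Schwarz, the epoch costs at most
$$C\Big(\sqrt{n_im_i^d}+n_ih/m_i\Big)\le C'\big(\sqrt{n_i}+n_i^qh^{d/(d+2)}\big).$$
Given $N$ arrivals, the total is at most $C(\sqrt N+N^qh^{d/(d+2)})$. Apply Jensen's inequality. For $h=1$, first use $\sqrt N\le N^q$, which holds for integers $N\ge0$. ∎

### I.3 Proof of Lemma 3

Let $(\mu_k,v_k)$ and $(\mathcal M'_k,v'_k)$ be $s$-regular. Call them the *virtual* and *real* problems. We show that
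$$\limsup_{k\to\infty}\Big[\frac{U(\mathcal M'_k,v_k',\mathcal G)}{v_k'}-\frac{U(\mu_k,v_k,\mathcal G)}{v_k}\Big]\le0.\tag{12}$$
Enlarging $\{\mu_k\}$ to a set only increases the subtracted term, and subsequences of regular sequences are regular. So (12) implies that all subsequential limits of all regular sequences agree. They are at most $Hs$ because the gaps are at most $H$. We drop the index $k$.

**Discretization.** Divide $I$ into $J^d$ equal cells. Let $\bar\eta$ be constant on each cell, equal to the value of $\eta$ at its center. By Lemma 1(d), exchanging $\eta$ and $\bar\eta$ changes either normalized regret by at most $C/J$, for every policy, where $C=C(d,s,H)$. It therefore suffices to transfer a virtual policy $\pi$ to the real problem when the rewards are $\bar\eta$.

**Packets.** Fix an integer $B>K+3$, and put
$$\rho=\frac s{J^dB^2},\qquad m=\lfloor\rho v\rfloor,\qquad m'=\lceil\rho v'\rceil.$$
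The average of $m'$ real rewards for a cell $c$ and action $a$ has variance $v'/m'\le v/m$. Add independent Gaussian noise to make its variance $v/m$. Then draw $m$ variables from the conditional law of a Gaussian sample of variance $v$ given this sample mean. That conditional law does not involve the unknown mean. The result is $m$ independent $N(\bar\eta_a(c),v)$ variables, which we call a *packet* for $(c,a)$.

**Schedule.** Divide real time into $B$ equal batches. Consider $B-K$ consecutive stages of virtual time, each of length $(B-K-2)/B^2$. Their total length is less than 1. Let $E$ be the event that every cell receives:

- at least $(B-1)m'$ real arrivals in each batch;
- at most $(B^2+1)m'$ real arrivals in total;
- between $(B-K-3)m$ and $(B-K-1)m$ virtual arrivals in each stage.

The corresponding means are asymptotic to $Bm'$, $B^2m'$ and $(B-K-2)m$. Hence $\mathrm P(E)\to1$, uniformly over $\mathcal M'$.

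In batch $a\le K$, the real policy makes $B-1$ packets for action $a$ in every cell. Before each later batch, it simulates one stage of $\pi$. It generates the virtual arrivals itself and answers the actions of $\pi$ from the stored packets, in order. During the batch, it replaces every packet that was opened in that stage. It plays arbitrarily on all remaining arrivals, and also from the moment the schedule becomes infeasible.

On $E$, a stage opens at most $(B-K-1)+K=B-1$ packets in each cell. Thus the stock always suffices and can always be restored. The real policy does not depend on which member of $\mathcal M'$ is in force.

**Regret.** Couple the problems by drawing in advance an infinite sequence of packets for each $(c,a)$, independently of all arrivals. Running $\pi$ on these sequences gives exactly the virtual problem. On $E$, the real policy reproduces its first $B-K$ stages.

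Let $N_{c,a}$ count the virtual uses of $(c,a)$ in these stages. Replacing the opened packets takes $m'\lceil N_{c,a}/m\rceil$ real uses of $(c,a)$. The number of all other real arrivals in a cell is at most
$$\big(B^2+1-(B-K)(B-K-3)\big)m'\le(2K+3)Bm'.$$
By Cauchy–Schwarz, $E^c$ contributes $o(v')$. The real regret is therefore at most
$$\frac{m'}mR(\pi;\mu,v,\bar\eta)+HJ^dm'\big(K+(2K+3)B\big)+o(v'),$$
uniformly in $\eta$. After division by $v'$, the left side of (12) is at most $C(1/J+1/B)$, where $C=C(d,K,s,H)$. Let $J,B\to\infty$. ∎

### I.4 Proof of Lemma 4

The case $H\le H_*$ is immediate. For $H\ge H_*$, we reduce $\mathcal G_{2H}$ to $\mathcal G_H$.

Take every action $m=\lceil vs^{1/4}H^{-3/2}\rceil$ times on the first arrivals. Let $y_a$ be the average rewards, and let $y^*=\max_ay_a$. Suppose that all noise averages are at most $H/8$ in absolute value. Since $\sqrt d\le H/8$, we then have $|y_a-\eta_a(x)|\le H/4$ on $I$.

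An action with $y_a<y^*-H/2$ is nowhere optimal. Replace each such action by a copy of the empirically best one. All resulting mean rewards lie in $[y^*-3H/4,\,y^*+H/4]$. Subtract the left endpoint and restart with a nearly optimal policy for $\mathcal G_H$.

Put $z=s^{1/4}H^{1/2}$. The assumption on the noise fails with probability at most $2Ke^{-z/128}$. Hence
$$U(\mathcal M,v,\mathcal G_{2H})-U(\mathcal M,v,\mathcal G_H)\le2HKm+8KHsv\,e^{-z/128}\le C\big(H+vs^{1/4}H^{-1/2}\big).$$
The last step uses $Hs=s^{1/4}H^{-1/2}z^3$ and the boundedness of $z^3e^{-z/128}$. Sum this inequality over the values $H_*,2H_*,4H_*,\dots$ below the required range. ∎

### I.5 Proof of Lemma 5

Let $\chi(x)=\min\{1,\ \epsilon\operatorname{dist}(x,\partial Q)/\delta\}$. For $\eta\in\mathcal T$, put $\xi=(1-\chi)g+\chi\eta$. In each coordinate,
$$\xi(x)-\xi(y)=(1-\chi(x))(g(x)-g(y))+\chi(x)(\eta(x)-\eta(y))+(\chi(x)-\chi(y))(\eta(y)-g(y)).$$
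Thus $\xi$ is $(1+\epsilon)$-Lipschitz, and $\tilde\eta=\xi/(1+\epsilon)$ belongs to $\mathcal P$.

Given a reward $Y$ for action $a$ at $x$ under $\eta$, form
$$\frac{(1-\chi(x))g_a(x)+\chi(x)Y}{1+\epsilon}.$$
This variable is Gaussian with mean $\tilde\eta_a(x)$ and variance at most $v$. Add independent noise to restore the variance $v$, and pass the result to a nearly optimal policy for $\mathcal P$.

The gap of any action under $\eta$ is at most $1+\epsilon$ times its gap under $\tilde\eta$, plus $2\delta\,\mathbf 1\{\chi<1\}$. The set $\{\chi<1\}$ has volume at most $2d\ell^{d-1}\delta/\epsilon$. Multiplying this volume by $2\delta\lambda$ gives the stated error. ∎
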